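# Ensemble Preheating: The Minimum Ensemble Size for Long-Time Accurate Kalman Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many members an ensemble Kalman filter without localization needs in order to track a chaotic system for all time. A widely used rule puts this number at one plus the number of unstable Lyapunov exponents. For nonlinear systems, the known proof needs uniform hyperbolicity and a well-placed initial ensemble. We show that, with bounded observation noise and small model error, the exact answer is $k+1$, where $k$ is the smallest codimension of a uniformly contracted and dominated subbundle over the attractor. With at most $k$ members, every filter that updates inside the affine hull of its ensemble almost surely loses accuracy infinitely often. With $k+1$ members, the ensemble transform Kalman filter stays accurate forever. To start it without knowing the relevant subspace, we borrow high-rank preheating from low-rank adaptation: a larger ensemble is evolved briefly and then reduced to its leading singular vectors. The Lyapunov rule is exact on hyperbolic sets, but we exhibit a system with one unstable exponent that needs a full-rank ensemble.

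## 1 Introduction

Data assimilation estimates the state of a dynamical system from noisy observations. In weather and ocean prediction, the state dimension $d$ is too large for a covariance matrix to be stored. The ensemble Kalman filter [2] therefore represents uncertainty by $m\ll d$ model runs, and its cost grows with $m$.

A standard version is the ensemble transform Kalman filter (ETKF) [3], which corrects the state only inside an $(m-1)$-dimensional plane. Experiments suggest that this is enough once $m-1$ reaches the number $N_+$ of positive Lyapunov exponents, or the number $N_0$ of nonnegative ones [4, 5]. González-Tokman and Hunt [6] proved time-uniform accuracy of this kind for uniformly hyperbolic systems, starting from a suitable ensemble near the truth. Takeda and Miyoshi [7] recently asked for the minimum ensemble size and gave numerical evidence for $N_++1$. To our knowledge, the minimum has not been determined for general nonlinear systems.

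Chen et al. [1] meet a similar obstacle in low-rank adaptation (LoRA). They show that a direction missing from a low-rank initialization can stay missing forever. Their remedy, High-Rank Preheating (HRP), runs the dynamics briefly at a higher rank and keeps the leading singular vectors. We carry both the obstruction and the remedy over to filtering. As in [6], accuracy means a pathwise, time-uniform error of the order of the observation noise $\varepsilon$. We also allow a model error of size $\eta$. We make three contributions.

1. We prove a lower bound for every filter that updates inside the affine hull of its ensemble. With at most $k$ members, its error almost surely exceeds $c\sqrt\eta$ infinitely often, whatever the observations, the multiplicative inflation and the initialization.

2. We prove that a preheated ETKF with $k+1$ members has long-time error $O(\varepsilon)$. The result needs no uniform hyperbolicity and allows partial observations. With full observations, preheating may start anywhere in the state space. Together, the two bounds identify the minimum size as $k+1$ whenever $\varepsilon^2\ll\eta\ll\varepsilon$.

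3. We compute $k$ in examples. It equals $N_+$ on hyperbolic sets and $2$ on the Lorenz attractor. For every $d\ge4$, we construct a system with $N_+=N_0=1$ and $k=d$.

## 2 Related Work

**Filtering in the unstable subspace.** For linear systems without model error, the Kalman covariance collapses onto the unstable and neutral Lyapunov directions [8, 9]. With model error, weakly stable directions can carry large transient errors [10]. The closest nonlinear result is [6], which treats hyperbolic dynamics and generic nonlinear observation functions. We restrict attention to linear observations, but remove uniform hyperbolicity and prove a matching lower bound.

**Accuracy through inflation.** Other long-time guarantees use additive inflation [11, 12], or multiplicative inflation with a full-rank ensemble [13]. Our upper bound uses multiplicative inflation alone and applies to rank-deficient ensembles.

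**Starting at a higher rank.** Oversampling followed by truncation is the basis of the randomized singular value decomposition [14], and HRP [1] turns it into an initialization for low-rank dynamics. In filtering, Takeda and Miyoshi [7] already proposed spinning up a large ensemble and then downsizing it, and tested this numerically. Our variant truncates after a free forecast and, like HRP, keeps only the singular vectors. Our contribution is the guarantee.

**Dominated splittings.** We use the singular-value characterization of domination of Bochi and Gourmelon [15]. Our lower bound combines a Perron-type bounded-input argument with a cone argument in the spirit of Selgrade [16]. The counterexample uses a transversally unstable periodic orbit, the mechanism known as bubbling [17].

## 3 Theory: Why Ensemble Size Matters

We show in Subsection 3.2 that $k$ members always fail, and in Subsection 3.3 that $k+1$ well-oriented members succeed.

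### 3.1 Framework

Let $F:\mathbb R^d\to\mathbb R^d$ be $C^2$. Let $\Lambda$ be a compact set that $F$ maps bijectively onto itself, with $DF$ invertible on $\Lambda$. For $x\in\Lambda$ and $n\ge0$, put
$$A_n(x)=DF^n(x),\qquad A_{-n}(x)=A_n(F^{-n}x)^{-1}.$$
The truth is $u_n=F^n(u_0)$ with $u_0\in\Lambda$. We call it **dense** if $\{u_n:n\ge j\}$ is dense in $\Lambda$ for every $j$. If $\Lambda$ is the support of an ergodic measure, almost every truth is dense.

A filter maintains members $x_n^1,\dots,x_n^m$. At time $n$, it forms forecasts and receives an observation:
$$\hat x_n^i=F(x_{n-1}^i)+\nu_n^i,\quad |\nu_n^i|\le\eta,\qquad\qquad y_n=Hu_n+\xi_n,\quad|\xi_n|\le\varepsilon. \tag{1}$$
The terms $\nu_n^i$ stand for model or round-off error. An analysis step then produces the new members. We measure
$$\operatorname{err}_n=\max_i|x_n^i-u_n|.$$

A **subspace filter** is any rule, possibly randomized, that places every $x_n^i$ in the affine hull of $\hat x_n^1,\dots,\hat x_n^m$. This class contains the perturbed-observation and square-root ensemble Kalman filters, with any multiplicative inflation. It excludes localization and additive inflation.

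To define the **ETKF**, describe an ensemble by its mean $\bar x$ and its scaled anomalies
$$X=\frac{1}{\varepsilon\sqrt{m-1}}\,[\,x^1-\bar x,\dots,x^m-\bar x\,],$$
with $X=0$ if $m=1$. With inflation factor $\alpha$ and observation covariance $\varepsilon^2I$, the analysis maps the forecast pair $(\bar x_n^f,\hat X_n)$ to
$$X_n=\Phi(\hat X_n),\qquad \bar x_n=\bar x_n^f+X_nX_n^\top H^\top(y_n-H\bar x^f_n), \tag{2}$$
where $\Phi(X)=\alpha X(I+\alpha^2X^\top H^\top HX)^{-1/2}$. We write $e_n=\bar x_n-u_n$.

The system is **observable** if, for some $\ell$, the map $v\mapsto(HA_{-i}(x)v)_{0\le i<\ell}$ is injective for every $x\in\Lambda$. This holds in particular when $H$ is injective.

Let $\sigma_1\ge\dots\ge\sigma_d$ denote singular values, and set $\sigma_0=1$ and $\sigma_{d+1}=0$ by convention. The **index** $k$ of $\Lambda$ is the least integer in $\{0,\dots,d\}$ for which there are $C$ and $\theta<1$ with
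$$\sigma_{k+1}(A_n(x))\le C\theta^n\min\{1,\sigma_k(A_n(x))\}\qquad\text{for all }x\in\Lambda,\ n\ge0. \tag{3}$$
Condition (3) gives an invariant splitting $\mathbb R^d=E(x)\oplus S(x)$ with $\dim E=k$, in which $S$ is uniformly contracted and dominated by $E$ (Lemma 1). The bundle $E$ need not be expanded. The inflation threshold is
$$\alpha_0=\max\Big\{1,\ \limsup_{n\to\infty}\big(\min_{x\in\Lambda}\sigma_k(A_n(x))\big)^{-1/n}\Big\}<\infty.$$

### 3.2 Small ensembles lose the truth

No analysis step of a subspace filter can bring a member closer to the truth than the affine hull of the forecasts. The distance to this hull must therefore be controlled by the dynamics. The next theorem shows that this is impossible when the hull has dimension less than $k$.

**Theorem 1.** *There is $c>0$, depending only on $F$ and $\Lambda$, with the following property. Let the truth be dense, let $m\le k$, and let $0<\eta\le1$. Suppose that the $\nu_n^i$ are independent, uniform on the ball of radius $\eta$, and independent of everything before forecast $n$. Then every subspace filter, from every initial ensemble, satisfies*
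$$\limsup_{n\to\infty}\operatorname{err}_n\ge c\sqrt\eta\qquad\text{almost surely.}$$

Appendix A.2 gives the proof. The theorem holds even for exact observations of the whole state. For the ETKF with injective $H$, the spread is $O(\varepsilon)$ because $X_nX_n^\top\preceq(H^\top H)^{-1}$. When $\eta\gg\varepsilon^2$, it is therefore the mean that loses accuracy.

The two parts of (3) have separate roles. Model error shifts the hull, and contraction is needed to undo the shifts. Model error also tilts the hull, and domination is needed to undo the tilts. Lyapunov exponents describe average behavior and guarantee neither property uniformly in time.

### 3.3 Aligned ensembles keep the truth

Call $X$ **$K$-aligned** at $x\in\Lambda$ if
$$\|X\|\le K\qquad\text{and}\qquad |X^\top\varphi|\ge|\varphi|/K\quad\text{for all }\varphi\perp S(x).$$
An anomaly matrix has rank at most $m-1$, so alignment requires $m\ge k+1$.

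**Theorem 2.** *Assume observability. Fix $\alpha>\alpha_0$, $m\ge k+1$ and $K\ge1$. There are $\rho,\delta,\varepsilon_0,C>0$ and $\lambda\in(0,1)$ with the following property. Let $\varepsilon\le\varepsilon_0$, $\eta\le\delta\varepsilon$ and $u_0\in\Lambda$. If $|e_0|\le\rho$ and $X_0$ is $K$-aligned at $u_0$, then for all errors allowed by (1), the ETKF satisfies*
$$\operatorname{err}_n\le C(\lambda^n|e_0|+\varepsilon)\qquad\text{for all }n\ge0.$$

Appendix A.3 gives the proof. The errors may be adversarial, the perfect model $\eta=0$ is included, and the radius $\rho$ does not shrink with $\varepsilon$.

Some hypothesis on the start is necessary. Take $F(z,w)=(g(z),h(w))$, where $h$ has attracting fixed points $0$ and $1$, and let the truth lie in $\{w=0\}$. If $\eta=0$, an ensemble in the hyperplane $\{w=1\}$ never leaves it, however many members it has. This parallels Theorem 2 of [1]. Since $S(u_0)$ is unknown, we need a way to reach an aligned start without using it.

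## 4 Method: Ensemble Preheating

A full-rank ensemble is aligned at every point. Under a free forecast, domination makes its leading singular vectors approach $E$. Truncation then preserves alignment.

> **Algorithm 1: Ensemble Preheating**
>
> **Input:** an ensemble of preheating size $m_h$, a working size $m\le\min\{m_h,d+1\}$, a number of steps $T$, and an inflation factor $\alpha$.
>
> 1. Forecast all $m_h$ members for $T$ steps, without analysis or inflation. Let $W$ be the resulting scaled anomaly matrix.
> 2. Let $U\in\mathbb R^{d\times(m-1)}$ contain the leading $m-1$ left singular vectors of $W$.
> 3. Form $m$ members with the same mean and with scaled anomalies $U\Omega_m^\top$. Here $\Omega_m\in\mathbb R^{m\times(m-1)}$ has orthonormal columns orthogonal to the all-ones vector.
> 4. Run the ETKF (2) with these $m$ members.
>
> **Output:** the analysis ensembles at times $n>T$.

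**Theorem 3.** *Assume observability. Fix $\alpha>\alpha_0$ and $k+1\le m\le d+1$. There is $C$ with the following property. For every $K\ge1$ there is $T_0=O(1+\log K)$ such that, for all $m_h\ge m$ and $T\ge T_0$, there are $\rho,\delta,\varepsilon_0>0$ for which the next statement holds.*

*Let $\varepsilon\le\varepsilon_0$, $\eta\le\delta\varepsilon$ and $u_0\in\Lambda$. Suppose that the input ensemble has $|e_0|\le\rho$ and is $K$-aligned at $u_0$. Then for all errors allowed by (1), Algorithm 1 satisfies*
$$\limsup_{n\to\infty}\operatorname{err}_n\le C\varepsilon.$$

*The hypotheses on the input can be met without knowing the splitting:*

- *(a) If $K^{-2}I\preceq X_0X_0^\top\preceq K^2I$, then $X_0$ is $K$-aligned at every point.*
- *(b) Let $a=m_h-1\ge\max\{4k,1\}$ and $X_0=a^{-1/2}G\Omega_{m_h}^\top$, where $G\in\mathbb R^{d\times a}$ is standard Gaussian. Then $X_0$ is $(4+\sqrt d)$-aligned at $u_0$ with probability at least $1-2e^{-a/32}$.*
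- *(c) Let $H$ be injective. Take any fixed ensemble that affinely spans $\mathbb R^d$, and apply one analysis (2) with $y_0$. For all small $\varepsilon$, the result satisfies both hypotheses for every $u_0\in\Lambda$, with $K$ depending only on $H$.*

Appendix A.4 gives the proof. The large ensemble is used once, for a number of steps that does not depend on $\varepsilon$. By (b), its size need not grow with $d$, and the failure probability decreases exponentially with that size. By (c), full observations remove the need for a first guess.

Combining the theorems gives the main result.

**Corollary 1 (minimum ensemble size).** *Assume observability and a dense truth. Let the model errors be as in Theorem 1, with $\eta/\varepsilon\to0$ and $\eta/\varepsilon^2\to\infty$ as $\varepsilon\to0$. Call $m$ sufficient if there is $C$ such that, for every small $\varepsilon$, some subspace filter that uses $m$ members from some fixed time on achieves $\limsup_n\operatorname{err}_n\le C\varepsilon$ with positive probability, from some initialization. Then*
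$$m\text{ is sufficient}\iff m\ge k+1.$$
*Algorithm 1 attains the minimum with probability one, from any input that satisfies the hypotheses of Theorem 3.*

*Proof.* If $m\le k$, apply Theorem 1 from the time at which the size becomes $m$, and note that $\sqrt\eta/\varepsilon\to\infty$. If $m\ge k+1$, apply Theorem 2. The last assertion is Theorem 3 with $m=k+1$. ∎

## 5 Examples

By (3), every ergodic measure on $\Lambda$ has at most $k$ nonnegative exponents. Hence $N_+\le N_0\le k$, and the Lyapunov count is always a lower bound.

### 5.1 Systems where the Lyapunov count is exact

On a uniformly hyperbolic set with unstable dimension $N_+$, the hyperbolic splitting gives $k=N_+$ and $\alpha_0=1$. The minimum size is $N_++1$, and any inflation $\alpha>1$ works.

The classical Lorenz attractor is not uniformly hyperbolic. It is singular hyperbolic [18, 19], so it has a one-dimensional bundle that is uniformly contracted and dominated. Thus $k\le2$ for the time-$h$ map of the flow, for any $h>0$. Its periodic orbits have one positive and one zero exponent, so $k=2$. Three members therefore suffice, while a full-rank ensemble needs four. Here the neutral direction must be counted.

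### 5.2 Systems where the Lyapunov count fails

An invariant measure is *physical* if it describes the time averages of a set of initial conditions of positive volume.

**Theorem 4.** *For every $d\ge4$, there is a smooth $F$ with an ergodic physical measure $\mu$ such that $\Lambda=\operatorname{supp}\mu$ satisfies the assumptions of Subsection 3.1 and:*

1. *$\mu$ has one positive and $d-1$ negative Lyapunov exponents;*
2. *every ergodic measure on $\Lambda$ has at most two nonnegative exponents;*
3. *$k=d$.*

Appendix A.5 gives the proof. For this system, the Lyapunov rule predicts two members, while Corollary 1 requires $d+1$. No function of the number of nonnegative exponents bounds the minimum size, even if that number is maximized over all ergodic measures.

## 6 Conclusion

For pathwise, time-uniform accuracy under small model error, the minimum ensemble size is $k+1$. Smaller ensembles fail for every subspace filter, and one round of high-rank preheating lets the ETKF attain the minimum.

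The lower bound concerns infinite time and gives no estimate of how often failures occur. It is therefore compatible with finite experiments that support the Lyapunov rule. We have not determined the threshold for mean-square accuracy with Gaussian noise, which is the criterion in [7]. When $\eta=O(\varepsilon^2)$, we prove only that $k+1$ members suffice.

## References

[1] Y. Chen, Y. Wang, S. Fu, L. Shen, Y. Jing, X. Tian, D. Tao. HRP: High-rank preheating for superior LoRA initialization. arXiv:2502.07739, 2025.

[2] G. Evensen. Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. *J. Geophys. Res.*, 1994.

[3] C. Bishop, B. Etherton, S. Majumdar. Adaptive sampling with the ensemble transform Kalman filter. Part I. *Mon. Weather Rev.*, 2001.

[4] A. Trevisan, F. Uboldi. Assimilation of standard and targeted observations within the unstable subspace of the observation–analysis–forecast cycle system. *J. Atmos. Sci.*, 2004.

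[5] G.-H. C. Ng, D. McLaughlin, D. Entekhabi, A. Ahanin. The role of model dynamics in ensemble Kalman filter performance for chaotic systems. *Tellus A*, 2011.

[6] C. González-Tokman, B. Hunt. Ensemble data assimilation for hyperbolic systems. *Physica D*, 2013.

[7] K. Takeda, T. Miyoshi. Quantifying the minimum ensemble size for asymptotic accuracy of the ensemble Kalman filter using the degrees of instability. EGUsphere preprint, 2025.

[8] K. Gurumoorthy, C. Grudzien, A. Apte, A. Carrassi, C. Jones. Rank deficiency of Kalman error covariance matrices in linear time-varying system with deterministic evolution. *SIAM J. Control Optim.*, 2017.

[9] M. Bocquet, K. Gurumoorthy, A. Apte, A. Carrassi, C. Grudzien, C. Jones. Degenerate Kalman filter error covariances and their convergence onto the unstable subspace. *SIAM/ASA J. Uncertain. Quantif.*, 2017.

[10] C. Grudzien, A. Carrassi, M. Bocquet. Asymptotic forecast uncertainty and the unstable subspace in the presence of additive model error. *SIAM/ASA J. Uncertain. Quantif.*, 2018.

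[11] D. Kelly, K. Law, A. Stuart. Well-posedness and accuracy of the ensemble Kalman filter in discrete and continuous time. *Nonlinearity*, 2014.

[12] D. Sanz-Alonso, N. Waniorek. Long-time accuracy of ensemble Kalman filters for chaotic and machine-learned dynamical systems. arXiv preprint, 2024.

[13] K. Takeda, T. Sakajo. Uniform error bounds of the ensemble transform Kalman filter for chaotic dynamics with multiplicative covariance inflation. *SIAM/ASA J. Uncertain. Quantif.*, 2024.

[14] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[15] J. Bochi, N. Gourmelon. Some characterizations of domination. *Math. Z.*, 2009.

[16] J. Selgrade. Isolated invariant sets for flows on vector bundles. *Trans. Amer. Math. Soc.*, 1975.

[17] P. Ashwin, J. Buescu, I. Stewart. Bubbling of attractors and synchronisation of chaotic oscillators. *Phys. Lett. A*, 1994.

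[18] W. Tucker. A rigorous ODE solver and Smale's 14th problem. *Found. Comput. Math.*, 2002.

[19] C. Morales, M. Pacifico, E. Pujals. Robust transitive singular sets for 3-flows are partially hyperbolic attractors or repellers. *Ann. of Math.*, 2004.

[20] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

## Appendix A: Proofs of Theorems

### A.1 Notation and Lemmas

Vector norms are Euclidean, and matrix norms are operator norms. Let $L\ge1$ bound $\|DF\|$ and $\|DF^{-1}\|$ on $\Lambda$. We omit base points when they are clear.

We use the following result [15, Theorem A]. Consider a continuous invertible matrix cocycle $A_n$ over a homeomorphism of a compact space, and let $0<k<d$. If $\sigma_{k+1}(A_n)/\sigma_k(A_n)$ decays exponentially and uniformly, then there is a continuous invariant splitting $E\oplus S$ with $\dim E=k$, such that $|A_ns|/|A_nv|$ decays exponentially and uniformly over unit vectors $s\in S$ and $v\in E$.

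**Lemma 1.** *Fix $\alpha>\alpha_0$. There are a continuous invariant splitting $E\oplus S$ over $\Lambda$ with $\dim E=k$, and constants $C_0\ge1$ and $\theta\in[1/\alpha,1)$, such that for all $n\ge0$ and all unit vectors $s\in S(x)$ and $v\in E(x)$,*
$$|A_ns|\le C_0\theta^n,\qquad |A_ns|\le C_0\theta^n|A_nv|,\qquad |A_{-n}v|\le C_0(\alpha\theta)^n.$$
*The projection $\pi(x)$ onto $E(x)$ along $S(x)$ satisfies $\|\pi\|,\|I-\pi\|\le C_0$.*

*Proof.* For $k\in\{0,d\}$, use the trivial splitting. Otherwise, apply the cited result to (3), which gives the second inequality. Continuity and compactness bound the projections.

The singular values of $A_n$ therefore agree, up to a uniform factor, with those of the orthogonal direct sum of $A_n|_E$ and $A_n|_S$. By domination, $\|A_n|_S\|$ is comparable to $\sigma_{k+1}(A_n)$, and the least singular value of $A_n|_E$ is comparable to $\sigma_k(A_n)$. The first inequality now follows from (3). The third follows from the definition of $\alpha_0$, once $\theta$ is increased so that $\alpha\theta>\alpha_0$. ∎

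We record one consequence of alignment. If $X_0$ is $K$-aligned at $x$, then for every $v_0\in\mathbb R^d$ there is $w_0$ with
$$|w_0|\le K|v_0|,\qquad s:=X_0w_0-v_0\in S(x),\qquad |s|\le2K^2|v_0|. \tag{4}$$
Indeed, let $Q$ be the orthogonal projection onto $S(x)^\perp$. The map $QX_0$ is onto $S(x)^\perp$ and has a right inverse of norm at most $K$. Apply this inverse to $Qv_0$.

The next lemma is the core of the lower bound.

**Lemma 2.** *Let $D_1,D_2,\dots$ be matrices with $\|D_n^{\pm1}\|\le L$. Let $\rho>0$ and $0<\delta\le1/(2L)$, and let $\Pi_0\subset\mathbb R^d$ be an affine plane of dimension $r<d$. Suppose that, for all sequences with $\|B_n-D_n\|\le\delta$ and $|b_n|\le\delta$, every plane*
$$\Pi_n=B_n\Pi_{n-1}+b_n$$
*meets the closed ball of radius $\rho$ about the origin. Then there are $k'\le r$, $j_0$, $C$ and $\vartheta<1$ such that the products $D_{n,j}=D_n\cdots D_{j+1}$ satisfy*
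$$\sigma_{k'+1}(D_{n,j})\le C\vartheta^{n-j}\min\{1,\sigma_{k'}(D_{n,j})\}\qquad(n\ge j\ge j_0).$$

*Proof.* Every admissible $B_n$ is invertible. Put $G_n=D_n^{-\top}$ and $G_{n,j}=D_{n,j}^{-\top}$.

*Step 1: normal vectors expand.* Let $w_0\ne0$ be normal to $\Pi_0$, and put $w_n=B_n^{-\top}w_{n-1}$. The functional $\langle w_n,\cdot\rangle$ has a constant value $c_n$ on $\Pi_n$, and
$$c_n=c_{n-1}+\langle w_n,b_n\rangle.$$
Choose $b_n=\pm\delta w_n/|w_n|$, with one fixed sign that agrees with the sign of $c_0$. With $\Sigma_n=\sum_{i=1}^n|w_i|$, the hypothesis gives
$$\delta\Sigma_n\le|c_n|\le\rho|w_n|.$$
Hence $\Sigma_n\ge(1+\delta/\rho)\Sigma_{n-1}$, and
$$|w_n|\ge(\delta/\rho)(1+\delta/\rho)^{n-j}|w_j|\qquad(n\ge j\ge1). \tag{5}$$

Let $\mathcal C_n$ be the set of all vectors $w_n$ obtained from some $w_0$ and some admissible $B_1,\dots,B_n$. It excludes $0$ and is invariant under nonzero scalings. Taking $B_i=D_i$ for $i>j$ shows that (5) holds for $w_n=G_{n,j}w_j$ whenever $w_j\in\mathcal C_j$.

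Choose $a\in(0,1)$ with $aL/(1-a)\le\delta$. Then
$$w\in\mathcal C_{n-1},\quad|w'-G_nw|\le a|G_nw|\quad\Longrightarrow\quad w'\in\mathcal C_n. \tag{6}$$
To see this, write $w'=(I+\Delta)G_nw$ with $\|\Delta\|\le a$, and use the admissible matrix $B_n=(I+\Delta)^{-\top}D_n$.

*Step 2: vectors inside the cones dominate vectors that stay outside.* Let $w_j\in\mathcal C_j$ and $v_j\ne0$. Put $w_n=G_{n,j}w_j$ and $v_n=G_{n,j}v_j$, and suppose that $v_n\notin\mathcal C_n$ for all $n\ge j$.

For $n>j$, (6) shows that no multiple of $v_n$ lies within $a|w_n|$ of $w_n$. The sine of the angle between these vectors therefore exceeds $a$, and
$$|w_n+tv_n|\ge at|v_n|\qquad(t>0). \tag{7}$$
Define $t_{j+1}=a|w_{j+1}|/|v_{j+1}|$ and $t_n=(1+a^2)t_{n-1}$. We claim that $w_n+t_nv_n\in\mathcal C_n$ for all $n>j$. For $n=j+1$, this is (6). For larger $n$, (7) gives
$$(t_n-t_{n-1})|v_n|\le a|w_n+t_{n-1}v_n|,$$
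so (6) completes the induction.

For $n\ge j+2$, the vector $t_{n-1}v_n$ is not in $\mathcal C_n$, while $w_n+t_{n-1}v_n\in G_n\mathcal C_{n-1}$. Thus (6) and (7) give
$$|w_n|>a|w_n+t_{n-1}v_n|\ge a^2t_{n-1}|v_n|.$$
It follows that
$$\frac{|v_n|}{|v_j|}\le L^2a^{-3}(1+a^2)^{-(n-j-2)}\,\frac{|w_n|}{|w_j|}. \tag{8}$$
For $n\in\{j,j+1\}$, (8) follows directly from $\|G_{j+1}^{\pm1}\|\le L$.

*Step 3: counting dimensions.* Let
$$R=\{v:G_{n,0}v\notin\mathcal C_n\text{ for all }n\ge0\}.$$
This set contains $0$ and is closed under scaling. Suppose that $v,v'\in R$ and that the orbit of $v+v'$ enters a cone. By (8), the orbits of $v$ and $v'$ would both be asymptotically negligible compared with their sum, which is impossible. Hence $R$ is a subspace. It meets the normal space of $\Pi_0$ only in $0$, so $k':=\dim R\le r$.

Let $V$ be a complement of $R$. The orbit of each unit vector of $V$ enters some $\mathcal C_j$. By (6), the orbits of all nearby vectors lie in the cones from time $j+1$ on. Compactness of the unit sphere of $V$ gives $j_0\ge1$ such that
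$$G_{j,0}V\setminus\{0\}\subset\mathcal C_j\qquad(j\ge j_0).$$

Fix $n\ge j\ge j_0$, and let $g$ be the minimum of $|G_{n,j}w|$ over unit vectors $w\in G_{j,0}V$. By (5), (8) and the min–max principle, there are $C$ and $\vartheta<1$, independent of $n$ and $j$, with
$$\sigma_{d-k'}(G_{n,j})\ge g\ge C^{-1}\vartheta^{-(n-j)},\qquad \sigma_{d-k'+1}(G_{n,j})\le C\vartheta^{n-j}g.$$
The second bound uses the $k'$-dimensional space $G_{j,0}R$ and is needed only when $k'\ge1$. Since $\sigma_i(D_{n,j})=1/\sigma_{d+1-i}(G_{n,j})$ for $1\le i\le d$, the lemma follows. ∎

For the upper bound, define the **linearized filter** along the truth by $\tilde X_0=X_0$, $\Gamma_0=I$, and
$$\tilde X_n=\Phi\big(DF(u_{n-1})\tilde X_{n-1}\big),\qquad \Gamma_n=(I-\tilde X_n\tilde X_n^\top H^\top H)\,DF(u_{n-1})\,\Gamma_{n-1}.$$

**Lemma 3.** *Assume observability and $\alpha>\alpha_0$. There is $K_*\ge1$ such that, for every $K\ge1$, there is $N$ with the following property. If $X_0$ is $K$-aligned at $u_0\in\Lambda$, then $\tilde X_N$ is $K_*$-aligned at $u_N$, and $\|\Gamma_N\|\le1/4$.*

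*Proof.* Put $Z=\alpha^NA_N(u_0)X_0$. Let $J$ be the matrix obtained by stacking the blocks $\alpha^{-i}HA_{-i}(u_N)$ for $0\le i<N$. Observability and compactness give $c_0>0$, independent of $u_0$ and of $N\ge\ell$, such that $|Jv|\ge c_0|v|$ for all $v$.

*Closed form.* We use the standard equivalence between sequential and batch conditioning, as in [9]. Fix $e\in\mathbb R^d$, and consider the state $A_n(u_0)(e+X_0\zeta)$ with $\zeta$ standard Gaussian. Observe it through $H$ at each time $n\ge1$, with noise covariance $\alpha^{-2n}I$ and observed value zero. The Kalman recursion for this model has mean $\Gamma_ne$ and covariance $\alpha^{-2n}\tilde X_n\tilde X_n^\top$.

Given all $N$ observations, $\zeta$ has precision matrix $I+Z^\top J^\top JZ$. Therefore
$$\tilde X_N\tilde X_N^\top=Z(I+Z^\top J^\top JZ)^{-1}Z^\top,\qquad \Gamma_Ne=A_Ne-Zw_*,$$
where $w_*$ minimizes $|w|^2+|J(A_Ne-Zw)|^2$. The first identity gives
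$$|\tilde X_N^\top\varphi|^2=\max_{w\neq0}\frac{\langle\varphi,Zw\rangle^2}{|w|^2+|JZw|^2}. \tag{9}$$
In particular, $\|\tilde X_N\|\le1/c_0$.

*Alignment.* Let $\varphi\perp S(u_N)$ be a unit vector, and put $v=\pi(u_N)\varphi$. Then $\langle\varphi,v\rangle=1$ and $|v|\le C_0$. Apply (4) to $v_0=A_{-N}(u_N)v$, and set $w=\alpha^{-N}w_0$. We obtain
$$Zw=v+A_Ns,\qquad\langle\varphi,Zw\rangle=1.$$
Lemma 1 gives
$$|w|\le KC_0^2\theta^N,\qquad |Jv|\le C_1:=\|H\|C_0^2(1-\theta^2)^{-1/2}.$$
By domination, block $i$ of $JA_Ns$ has norm at most
$$\alpha^{-i}\|H\|\,C_0\theta^{N-i}\,\frac{|s|}{|v_0|}\,|A_{-i}v|\le2K^2\|H\|C_0^3\theta^N.$$
So $|w|$ and $|JA_Ns|$ tend to zero uniformly as $N\to\infty$. For large $N$, (9) gives $|\tilde X_N^\top\varphi|^2\ge1/(C_1^2+1)$. We may take
$$K_*=\max\{1/c_0,\ (C_1^2+1)^{1/2}\},$$
which does not depend on $K$.

*Contraction.* Apply (4) to $v_0=e$, and set $w=\alpha^{-N}w_0$. Then $A_Ne-Zw=-A_Ns$. The minimality of $w_*$, Lemma 1 and $1/\alpha\le\theta$ give
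$$c_0^2|\Gamma_Ne|^2\le|w|^2+|JA_Ns|^2\le\big(K^2+4NK^4\|H\|^2C_0^2\big)\theta^{2N}|e|^2.$$
For large $N$, this implies $\|\Gamma_N\|\le1/4$. ∎

**Lemma 4.** *Fix $\alpha$, $K$, $N$ and the ensemble size. There are $\gamma_0,C_2>0$ with the following property. If $\|X_0\|\le K$ and $\gamma:=|e_0|+\varepsilon+\eta/\varepsilon\le\gamma_0$, then for $0\le n\le N$ the ETKF satisfies*
$$\|X_n-\tilde X_n\|\le C_2\gamma,\qquad |e_n-\Gamma_ne_0|\le C_2(\gamma|e_0|+\varepsilon).$$
*The same holds for a free forecast, with $\tilde X_n=A_n(u_0)X_0$ and $\Gamma_n=A_n(u_0)$.*

*Proof.* Implicit constants below are uniform in $u_0$ and in the errors. Since $\|\Phi(X)\|\le\alpha\|X\|$, the matrices $\tilde X_n$ and $\Gamma_n$ are bounded for $n\le N$.

Suppose the estimates hold at time $n-1$. Then $X_{n-1}$ is bounded and $|e_{n-1}|=O(|e_0|+\varepsilon)$. For small $\gamma_0$, all members lie within distance $1$ of $\Lambda$ and within $O(\varepsilon)$ of their mean. Expanding $F$ about that mean gives
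$$\hat X_n=DF(u_{n-1})X_{n-1}+O(|e_{n-1}|+\varepsilon+\eta/\varepsilon),$$
$$\bar x_n^f-u_n=DF(u_{n-1})e_{n-1}+O(|e_{n-1}|^2+\varepsilon^2+\eta).$$
The remainders are $O(\gamma)$ and $O(\gamma|e_0|+\varepsilon)$, respectively. This proves the inductive step for a free forecast.

For the ETKF, the map $\Phi$ is smooth and hence Lipschitz on bounded sets, so $X_n=\tilde X_n+O(\gamma)$. By (2),
$$e_n=(I-X_nX_n^\top H^\top H)(\bar x_n^f-u_n)+X_nX_n^\top H^\top\xi_n=\Gamma_ne_0+O(\gamma|e_0|+\varepsilon).$$
There are only $N$ steps, so one constant covers all of them. ∎

### A.2 Proof for Theorem 1

Choose $K_2\ge1$ such that
$$|F(x+z)-F(x)-DF(x)z|\le K_2|z|^2\qquad(x\in\Lambda,\ |z|\le1).$$
Set
$$\rho=\sqrt{\eta/(2K_2)},\qquad\delta=\min\{\eta/8,\ 1/(2L)\},\qquad r=m-1<k.$$
Let $\mathbb B$ be the closed ball of radius $\rho$ about the origin. Say that the filter *fails* at time $n$ if $\operatorname{err}_n>\rho$. We show that it almost surely fails infinitely often, which proves the theorem with $c=(2K_2)^{-1/2}$.

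Let $\mathcal F_n$ contain everything up to and including analysis $n$. For $n\ge1$, let $\mathcal P_n$ be the affine hull of the forecast errors $\hat x_n^i-u_n$. It has dimension $r$ almost surely, and it contains every analysis error $x_n^i-u_n$.

Consider pairs $(x,\Pi)$, where $x\in\Lambda$ and $\Pi$ is an affine $r$-plane. Call such a pair *unsafe* if there are an open neighborhood $\mathcal U$ of it, an integer $N\ge0$ and $p>0$ such that, for every $n\ge1$,
$$\Pr(\text{failure during }[n,n+N]\mid\mathcal F_n)\ge p\qquad\text{on the event }(u_n,\mathcal P_n)\in\mathcal U.$$
If $\Pi$ misses $\mathbb B$, then $(x,\Pi)$ is unsafe, with $N=0$ and $p=1$.

**Claim.** *Let $\|B-DF(x)\|\le\delta$ and $|b|\le\delta$. If $(F(x),B\Pi+b)$ is unsafe, then so is $(x,\Pi)$.*

We may assume that $\Pi$ meets $\mathbb B$. Let $\mathcal U'$, $N'$ and $p'$ witness that $(F(x),B\Pi+b)$ is unsafe. For $x'\in\Lambda$ and $z=(z^1,\dots,z^m)\in\mathbb B^m$, consider the random points
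$$F(x'+z^i)-F(x')+\nu^i,\qquad i=1,\dots,m.$$
Let $q(x',z)$ be the probability that they are affinely independent and that their hull, paired with $F(x')$, lies in $\mathcal U'$. This condition is open in $(x',z,\nu)$, so $q$ is lower semicontinuous by Fatou's lemma.

Suppose that $x'=x$ and that every $z^i$ lies in $\Pi\cap\mathbb B$. The choice
$$\nu^i=Bz^i+b-\big(F(x+z^i)-F(x)\big)$$
has norm at most $\delta\rho+\delta+K_2\rho^2\le3\eta/4$, and it places all the points in $B\Pi+b$. Moving them within that plane by less than $\eta/4$ makes them affinely independent. By openness, $q(x,z)>0$.

Lower semicontinuity and compactness give $q\ge p_1>0$ on a neighborhood of $\{x\}\times(\Pi\cap\mathbb B)^m$. This neighborhood contains $\{x'\}\times(\Pi'\cap\mathbb B)^m$ for every $(x',\Pi')$ close enough to $(x,\Pi)$.

When $(u_n,\mathcal P_n)$ is that close, there are two cases. Either the filter fails at time $n$, or its analysis errors lie in $\mathcal P_n\cap\mathbb B$. In the second case, $(u_{n+1},\mathcal P_{n+1})\in\mathcal U'$ with conditional probability at least $p_1$. The claim follows with $N=N'+1$ and $p=p_1p'$.

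Now let $\Pi$ be any affine $r$-plane, and put $D_n=DF(u_{n-1})$ and $\Pi_0=\Pi$. Suppose the hypothesis of Lemma 2 held. Since $D_{n,j}=A_{n-j}(u_j)$ and the truth is dense, continuity would extend its conclusion to all of $\Lambda$. This would give (3) with some $k'\le r<k$, contradicting the minimality of $k$.

Hence some finite admissible sequence carries $\Pi$ to a plane that misses $\mathbb B$. Applying the claim backward along this sequence shows that $(u_0,\Pi)$ is unsafe.

The affine $r$-planes that meet $\mathbb B$ form a compact set, and the other planes cause immediate failure. A finite cover therefore gives a neighborhood $\mathcal V$ of $u_0$ and constants $N$ and $p>0$ such that
$$\Pr(\text{failure during }[n,n+N]\mid\mathcal F_n)\ge p\qquad\text{whenever }u_n\in\mathcal V.$$
The truth visits $\mathcal V$ at infinitely many deterministic times. Select infinitely many of them that are more than $N$ apart. The probability of no failure in any $j$ consecutive selected windows is at most $(1-p)^j$. Thus failures occur infinitely often almost surely. ∎

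### A.3 Proof for Theorem 2

Increase $K$ so that $K\ge2K_*$. Take $N$ from Lemma 3, and take $\gamma_0$ and $C_2$ from Lemma 4. Decrease $\gamma_0$ so that
$$C_2\gamma_0\le\min\{1/4,\ 1/(2K_*)\}.$$
Set $\rho=\delta=\gamma_0/3$ and $\varepsilon_0=\min\{\gamma_0/3,\ \rho/(2C_2)\}$.

Under the hypotheses of the theorem, $\gamma\le\gamma_0$. The matrix $X_N$ lies within $1/(2K_*)$ of the $K_*$-aligned matrix $\tilde X_N$. It is therefore $2K_*$-aligned, and hence $K$-aligned, at $u_N$. Moreover,
$$|e_N|\le\tfrac14|e_0|+C_2(\gamma|e_0|+\varepsilon)\le\tfrac12|e_0|+C_2\varepsilon\le\rho.$$
The hypotheses thus hold again at time $N$. By induction,
$$|e_{jN}|\le2^{-j}|e_0|+2C_2\varepsilon\qquad(j\ge0).$$
For $jN\le n\le(j+1)N$, Lemma 4 bounds $\|X_n\|$ by a constant and $|e_n|$ by a constant multiple of $|e_{jN}|+\varepsilon$. Finally,
$$\operatorname{err}_n\le|e_n|+\varepsilon\sqrt{m-1}\,\|X_n\|.$$
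This proves the theorem with $\lambda=2^{-1/N}$. ∎

### A.4 Proof for Theorem 3

Let $C$ be the constant of Theorem 2 for the alignment parameter $2C_0$. Choose $T_0$ with $8C_0^3K^2\theta^{T_0}\le1$, and fix $T\ge T_0$.

By Lemma 4 for the free forecast, $|e_T|=O(|e_0|+\varepsilon)$. For small $\rho$, $\delta$ and $\varepsilon_0$, the smallness hypotheses of Theorem 2 therefore hold at time $T$. It remains to show that $U\Omega_m^\top$ is $2C_0$-aligned at $u_T$. Its norm is at most $1$, so there is nothing more to prove if $k=0$.

Let $k\ge1$, and let $g\ge L^{-T}$ be the least singular value of $A_T|_{E(u_0)}$. Write
$$W=W_E+W',\qquad W_E=A_T\,\pi(u_0)X_0.$$
Lemmas 1 and 4 give
$$\|W'\|\le C_0^2K\theta^Tg+C_2\gamma\le\frac{g}{4KC_0},$$
provided $\rho$, $\delta$ and $\varepsilon_0$ are small enough that $C_2\gamma\le L^{-T}/(8KC_0)$.

Since $W_E$ has rank at most $k\le m-1$,
$$\|(I-UU^\top)W\|\le\sigma_{k+1}(W)\le\|W'\|.$$
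Hence $\|(I-UU^\top)W_E\|\le g/(2KC_0)$.

Let $\varphi\perp S(u_T)$ be a unit vector, and put $v=\pi(u_T)\varphi$. Applying (4) to $v_0=A_{-T}(u_T)v$ gives $v=W_Ew_0$ with $|w_0|\le KC_0/g$. Thus $|(I-UU^\top)v|\le1/2$, and
$$1=\langle\varphi,v\rangle\le C_0|U^\top\varphi|+\tfrac12.$$
Therefore $|\Omega_mU^\top\varphi|\ge1/(2C_0)$. Theorem 2 now applies from time $T$ and gives the stated bound.

Statement (a) is immediate from the definition of alignment.

For (b), we use the following Gaussian bounds [20]. For an $a\times b$ standard Gaussian matrix, $\sigma_{\max}\le\sqrt a+\sqrt b+t$ with probability at least $1-e^{-t^2/2}$. If $a\ge b$, then $\sigma_{\min}\ge\sqrt a-\sqrt b-t$ with at least the same probability. Take $t=\sqrt a/4$. The first bound, applied to $G^\top$, gives $\|X_0\|\le5/4+\sqrt d$. The second, applied to the restriction of $G^\top$ to the $k$-dimensional space $S(u_0)^\perp$, gives $|X_0^\top\varphi|\ge|\varphi|/4$ on that space.

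For (c), let $P\succ0$ be $\alpha^2$ times the sample covariance of the fixed ensemble, and let $\hat e$ be the error of its mean. The vector $\hat e$ is bounded uniformly over $u_0\in\Lambda$. After the analysis,
$$X_0X_0^\top=(\varepsilon^2P^{-1}+H^\top H)^{-1},\qquad e_0=X_0X_0^\top(\varepsilon^2P^{-1}\hat e+H^\top\xi_0).$$
As $\varepsilon\to0$, the first expression tends to $(H^\top H)^{-1}$ and the second is $O(\varepsilon)$. Now apply (a). ∎

### A.5 Proof for Theorem 4

On the solid torus $(\mathbb R/\mathbb Z)\times\{z\in\mathbb C:|z|\le1\}$, consider the Smale–Williams solenoid map
$$g(t,z)=\big(2t,\ \tfrac14z+\tfrac12e^{2\pi it}\big).$$
It embeds the solid torus in its own interior and is a homeomorphism of its attractor $\Lambda_0$. We use the following standard facts. There is an ergodic measure $\mu_0$ with support $\Lambda_0$ whose $t$-marginal is Lebesgue measure, and $\mu_0$ describes the time averages of almost every point of the solid torus. Since $Dg$ is block triangular, every ergodic measure has exponents $\log2$, $-\log4$ and $-\log4$.

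Choose a smooth positive function $b$ on $\mathbb R/\mathbb Z$ with
$$b(0)=\tfrac14,\qquad b(\tfrac13)=b(\tfrac23)=2,\qquad\int_0^1\log b(t)\,dt<0.$$
For $w\in\mathbb R^{d-3}$, define
$$F(t,z,w)=\big(g(t,z),\ b(t)w_1,\ \tfrac14w_2,\dots,\tfrac14w_{d-3}\big).$$
Embed the solid torus in $\mathbb R^3$ and extend $F$ smoothly to $\mathbb R^d$. This change of coordinates affects singular values along orbits only by bounded factors. Put $\Lambda=\Lambda_0\times\{0\}$, and let $\mu$ be the product of $\mu_0$ and the point mass at $0$.

For almost every $(t,z)$, the products of $b$ along the orbit tend to zero, so the $w$-coordinate tends to zero. Hence $\mu$ is physical.

On $\Lambda$, the derivative of $F$ is block diagonal and invertible. An ergodic measure $\mu'$ on $\Lambda$ therefore has exponents $\log2$, $\int\log b\,d\mu'$, and $-\log4$ with multiplicity $d-2$. This proves assertions 1 and 2.

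For assertion 3, recall that for a fixed matrix $D$, the quantity $\sigma_j(D^n)^{1/n}$ converges to the $j$-th largest modulus of an eigenvalue of $D$.

- The set $\Lambda$ contains a period-two orbit over $t\in\{1/3,2/3\}$. There $DF^2$ has two eigenvalues equal to $4$, so both $\sigma_1(A_n)$ and $\sigma_2(A_n)$ grow exponentially. This excludes the values $0$ and $1$ in (3).
- The set $\Lambda$ contains a fixed point over $t=0$. There $DF$ has the eigenvalue $2$ once and the eigenvalue $1/4$ with multiplicity $d-1$. For $2\le j\le d-1$, the ratio $\sigma_{j+1}(A_n)/\sigma_j(A_n)$ therefore does not decay exponentially. This excludes the values $2,\dots,d-1$.

Hence $k=d$. ∎
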